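# THE EXACT STEP-SIZE REGION OF A PROXIMAL ALGORITHM FOR SPLIT MONOTONE VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

*Zhao, Yao and Yao proved that a proximal algorithm for split monotone variational inclusions in Hilbert spaces converges strongly when its three normalized step sizes $t,\sigma_1,\sigma_2$ are less than $1$. We determine how far this condition can be relaxed. Convergence for all solvable problems and all their viscosity terms holds if and only if $\sigma_1<1$, $t\sigma_2<1$ and $t+\sigma_2\le2$. If $t\le1$ and one of the two operators in the second inclusion is a subdifferential, the last inequality becomes $t\sigma_1+\sigma_2\le2$, and the region is again exact. In this larger region the iteration map need not be quasi-nonexpansive. All counterexamples have dimension at most two.*

**Keywords:** split monotone variational inclusion, resolvent, step size, counterexample, Lyapunov function.

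**MSC2020:** 47H05, 47J25, 49J40, 65K15.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$ and a nonzero bounded linear operator $G:H_1\to H_2$. For $i=1,2$, let $A_i:H_i\to H_i$ be $\alpha_i$-inverse strongly monotone and let $B_i:H_i\to2^{H_i}$ be maximal monotone. The split monotone variational inclusion of Moudafi [11] asks for $x\in H_1$ such that

$$0\in A_1x+B_1x\quad\text{and}\quad 0\in A_2(Gx)+B_2(Gx).\tag{1}$$

We write $\Gamma$ for its solution set. The usual methods are built from

$$T_i=J^{B_i}_{\mu_i}(I-\mu_iA_i),\qquad U=I-\tau G^*(I-T_2)G,\qquad T=T_1U.$$

We measure the positive step sizes $\tau,\mu_1,\mu_2$ by

$$t=\tau\|G\|^2,\qquad \sigma_1=\frac{\mu_1}{2\alpha_1},\qquad \sigma_2=\frac{\mu_2}{2\alpha_2}.$$

Special cases:

(i) For $A_1=A_2=0$, (1) is the split common null point problem. Byrne, Censor, Gibali and Reich [3] proved weak convergence of the iterates of $T$ for $t<2$.

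(ii) When $B_1,B_2$ are normal cones, (1) is the split variational inequality, and iterating $T$ is the method of Censor, Gibali and Reich [4].

For the general problem, Zhao, Yao and Yao [16] added a viscosity term (Algorithm 3.1 below) and obtained strong convergence in the cube $t,\sigma_1,\sigma_2<1$. We show that the largest region in which their theorem holds is

$$\sigma_1<1,\qquad t\sigma_2<1,\qquad t+\sigma_2\le2.\tag{R1}$$

It contains every positive pair on the line $t+\sigma_2=2$ except the corner $t=\sigma_2=1$ of their range.

Our main result concerns problems with the following property, which include case (ii):

**(P)** $A_2$ is the gradient of a convex function, or $B_2$ is the subdifferential of a proper lower semicontinuous convex function.

For these problems and $t\le1$, which covers the values of $\tau$ in [16], the exact region is

$$\sigma_1<1,\qquad t\sigma_2<1,\qquad t\sigma_1+\sigma_2\le2.\tag{R2}$$

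So a shorter step for the first inclusion permits a longer step for the second. We do not determine the region under (P) for $t>1$; see Remark 3.2.

The closest earlier results concern averaged operators. The composition formula of Ogura and Yamada [13] (see also [5]) and its extension to $\mu_2<4\alpha_2$ in [1, 7] make $U$ averaged when $t+\sigma_2<2$. Convergence in the interior of (R1) then follows by standard arguments, and we do not claim it as new. Huang, Ryu and Yin [8] proved that the averagedness constant of [13] is tight. These results do not reach the line $t+\sigma_2=2$, and beyond that line $T$ can increase the distance to a solution.

We cross this line by adding function values to the squared distance. That idea is familiar from gap functions [6] and integral quadratic constraints [9]. Subdifferential structure is also known to enlarge the parameter region of Douglas–Rachford splitting [12, 14]. To our knowledge, the classification of the boundary of (R1) and the region (R2) are new.

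## 2. Preliminaries

Throughout this section $H$ is a real Hilbert space. An operator $A$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. The resolvent of a maximal monotone $B$ is $J^B_\mu=(I+\mu B)^{-1}$. The first three lemmas are classical.

**Lemma 2.1** ([2]). *If $S:H\to H$ is nonexpansive, $x_n\rightharpoonup z$ and $x_n-Sx_n\to0$, then $Sz=z$.*

**Lemma 2.2** ([2]). *Let $\emptyset\ne Z\subset H$. If $\|x_n-z\|$ converges for every $z\in Z$ and every weak sequential cluster point of $\{x_n\}$ lies in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

**Lemma 2.3** ([2]). *If $h:H\to\mathbb R$ is convex with $\ell$-Lipschitz gradient, then*
$$h(x')-h(x)\le\langle\nabla h(x'),x'-x\rangle-\tfrac1{2\ell}\|\nabla h(x')-\nabla h(x)\|^2 .$$

Given points $x,x'$ and a map $\psi$, we write $\Delta x=x'-x$ and $\Delta\psi=\psi(x')-\psi(x)$.

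**Lemma 2.4.** *Let $A$ be $\frac1{2\sigma}$-inverse strongly monotone and $B$ maximal monotone. Put $\kappa=\sigma-1$ and define the Lipschitz maps*
$$p=J^B_1(I-A),\qquad R=I-p,\qquad v=R-A/\sigma .$$
*Then $\sigma v(x)-\kappa R(x)\in B(p(x))$, and the numbers*
$$q(x,x')=\tfrac\sigma2\big(\|\Delta x\|^2-\|\Delta p+\Delta v\|^2\big),\qquad s(x,x')=\langle\sigma\Delta v-\kappa\Delta R,\Delta p\rangle\tag{2}$$
*are nonnegative. Moreover, for every $t>0$,*
$$\|\Delta x-t\Delta R\|^2=\|\Delta x\|^2-2t(q+s)+t(t+\sigma-2)\|\Delta R\|^2-t\sigma\|\Delta v\|^2,\tag{3}$$
$$\tfrac\kappa2\|\Delta R\|^2=\tfrac\kappa\sigma q+s+\tfrac\kappa2\|\Delta v\|^2-\langle\Delta v,\Delta p\rangle.\tag{4}$$

*Proof.* We have $\sigma v-\kappa R=I-A-p$. This gives the inclusion, and hence $s\ge0$. Since $p+v=I-A/\sigma$, we get $q=\langle\Delta A,\Delta x\rangle-\frac1{2\sigma}\|\Delta A\|^2\ge0$. Substituting $\Delta x=\Delta p+\Delta R$ in (2) gives
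$$q=\tfrac\sigma2\big(\|\Delta R\|^2-\|\Delta v\|^2\big)+\sigma\langle\Delta R-\Delta v,\Delta p\rangle .$$
This yields (4), and also
$$\langle\Delta R,\Delta x\rangle=q+s+\big(1-\tfrac\sigma2\big)\|\Delta R\|^2+\tfrac\sigma2\|\Delta v\|^2,$$
which is equivalent to (3). □

In particular, $I-(2-\sigma)R$ is nonexpansive if $\sigma<2$. Taking $t=1$ in (3) gives

$$\|\Delta p\|^2\le\|\Delta x\|^2-(1-\sigma)\|\Delta R\|^2.\tag{5}$$

## 3. Main results

We keep the notation of Section 1 and suppose that $\Gamma\ne\emptyset$. Let $f:H_1\to H_1$ be a $\rho_1$-contraction, let $F$ be bounded and linear with $\langle Fx,x\rangle\ge\rho_2\|x\|^2$, and let $\gamma>0$ satisfy $\eta:=\rho_2-\gamma\rho_1>0$.

The operator $M=F-\gamma f$ is Lipschitz and $\eta$-strongly monotone, and $\Gamma$ is closed and convex. Hence there is exactly one $x^*\in\Gamma$ with

$$\langle Mx^*,z-x^*\rangle\ge0\qquad(z\in\Gamma).\tag{6}$$

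Equivalently, $x^*=proj_\Gamma(\gamma f+I-F)x^*$.

**Algorithm 3.1** ([16]). *Starting from $x^0\in H_1$, compute*
$$y^k=Ux^k,\qquad x^{k+1}=T_1\big[\gamma\alpha^kf(x^k)+(I-\alpha^kF)y^k\big],\qquad k\ge0,$$
*where the weights satisfy*

(C1): $\alpha^k\in[0,1]$, $\alpha^k\to0$ *and* $\sum_k\alpha^k=\infty$.

We call $(t,\sigma_1,\sigma_2)$ *admissible* for a class of problems if $x^k\to x^*$ strongly whenever the algorithm is applied, with these normalized step sizes, to a solvable problem of the class. This is required for all $f,F,\gamma,\{\alpha^k\}$ and $x^0$ as above.

**Theorem 3.1.** *A triple of positive numbers is admissible for the class of all problems (1) if and only if it satisfies* (R1).

**Theorem 3.2.** *A triple of positive numbers with $t\le1$ is admissible for the class of problems with property* (P) *if and only if it satisfies* (R2). *Necessity holds already for split variational inequalities in dimension at most two with symmetric linear $A_1,A_2$.*

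We begin with the counterexamples. In all of them $G=I$, $\mu_1=\mu_2=1$, $\tau=t$, $\alpha_i=1/(2\sigma_i)$, $F=I/2$, $\gamma=1$ and $\Gamma=\{0\}$, and the maps $T_i$ are linear. Unless stated otherwise, $f=0$ and $x^0=1$. Then $x^{k+1}=(1-\alpha^k/2)Tx^k$. So if the orbit of $x^0$ under $T$ grows geometrically, then $\|x^k\|\to\infty$ for *every* sequence satisfying (C1).

**Example 3.1** ($\sigma_1\ge1$ or $t\sigma_2\ge1$). Work in $\mathbb R$ with $B_1=B_2=0$.

If $\sigma_1\ge1$, take $A_1=2\sigma_1I$ and $A_2=0$, so that $T=(1-2\sigma_1)I$. If $t\sigma_2\ge1$, take $A_1=0$ and $A_2=2\sigma_2I$, so that $T=(1-2t\sigma_2)I$. When the inequality is strict, the iterates are unbounded.

When equality holds, take $f\equiv1/2$, with $\alpha^k=1/(k+1)$ for even $k$ and $\alpha^k=0$ for odd $k$. Start from $x^0=1$ in the first case and from $x^0=-1$ in the second. Then $x^k=(-1)^kx^0$. (It is known that (C1) does not suffice for merely nonexpansive maps [15].)

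**Example 3.2** ($t+\sigma_2>2$). Work in $\mathbb R^2=\mathbb C$ with $A_1=B_1=0$. For small $\theta>0$ put
$$A_2x=\sigma_2(1-e^{i\theta})x,\qquad B_2x=i(\sigma_2-1)\theta x .$$
Then $\langle A_2x,x\rangle=\|A_2x\|^2/(2\sigma_2)$ and $\langle B_2x,x\rangle=0$, so $q=s=0$ in Lemma 2.4. The map $R$ is multiplication by
$$\frac{\sigma_2(1-e^{i\theta})+i(\sigma_2-1)\theta}{1+i(\sigma_2-1)\theta}=-i\theta+O(\theta^2),$$
and $v$ is multiplication by a number of order $O(\theta^2)$. By (3), $T=U$ is multiplication by a number of squared modulus
$$1+t(t+\sigma_2-2)\theta^2+O(\theta^3)>1 .$$

**Example 3.3** ($t\sigma_1+\sigma_2>2$). In $\mathbb C$, let $B_1$ and $B_2$ be the normal cones of the lines $\mathbb R$ and $e^{i\theta}\mathbb R$. Put
$$w=1-t+t\big(\sigma_2+(1-\sigma_2)\cos\theta\big)e^{i\theta}.$$
Choose reflections $S_1,S_2$ in lines through $0$ with $S_2(1)=e^{i\theta}$ and $S_1w=|w|$. The operator $A_i=\sigma_i(I-S_i)$ is symmetric with eigenvalues $0$ and $2\sigma_i$, so it is $\alpha_i$-inverse strongly monotone.

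Since $I-A_i=(1-\sigma_i)I+\sigma_iS_i$, we have $U(1)=w$ and $T(1)=(1-\sigma_1)\operatorname{Re}w+\sigma_1|w|$. Now
$$\operatorname{Re}w=1+\tfrac t2(\sigma_2-2)\theta^2+O(\theta^4),\qquad |w|=\operatorname{Re}w+\tfrac{t^2}2\theta^2+O(\theta^4).$$
For small $\theta>0$, the vector $1$ is therefore an eigenvector of $T$ with eigenvalue
$$1+\tfrac t2(t\sigma_1+\sigma_2-2)\theta^2+O(\theta^4)>1 .$$

For the convergence proofs we first remove the linear operator.

**Lemma 3.1.** *It suffices to prove convergence when $H_1=H_2=H$, $G=I$, $\mu_1=\mu_2=1$ and $\tau=t$.*

*Proof.* Put $g=\|G\|$ and $H=H_2\oplus H_1$. The map
$$Wx=\big(Gx/g,\ (I-G^*G/g^2)^{1/2}x\big)$$
is a linear isometry of $H_1$ into $H$. Define
$$\tilde A_2(y,u)=\big(\tfrac{\mu_2}gA_2(gy),0\big),\qquad \tilde B_2(y,u)=\tfrac{\mu_2}gB_2(gy)\times\{0\},$$
$$\tilde A_1=\mu_1WA_1W^*,\qquad \tilde B_1(Wx)=\mu_1WB_1x+(WH_1)^\perp,$$
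with $\tilde B_1$ empty outside $WH_1$. Each $\tilde A_i$ is $\frac1{2\sigma_i}$-inverse strongly monotone, each $\tilde B_i$ is maximal monotone, and (P) is preserved. The new maps satisfy
$$\tilde T_1=WT_1W^*,\qquad \tilde T_2(y,u)=(T_2(gy)/g,\,u),\qquad W^*\tilde UW=U .$$
Take $\tilde f=WfW^*$ and $\tilde F=WFW^*+\rho_2(I-WW^*)$. The new solution set is $W\Gamma$, the solution of (6) is $Wx^*$, and the iterates starting from $Wx^0$ are $Wx^k$. □

Below, $c$ and $K$ are positive constants that may change from line to line.

**Lemma 3.2.** *In the setting of Lemma 3.1, assume either* (R1), *or* (R2) *together with $t\le1$ and* (P). *For each $z\in\Gamma$ there are functions $V,r:H\to[0,\infty)$ such that, for all $x,e\in H$:*

(i) $\|x-T_1x\|+\|x-T_2x\|\le Kr(x)$ *and* $r(x)\le K\|x-z\|$;

(ii) $V(x)\ge c\|x-z\|^2$ *and* $\big|V(x)-\|x-z\|^2\big|\le Kr(x)\|x-z\|$;

(iii) *with the convention $0/0=0$,*
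$$V(T_1(Ux+e))\le V(x)-\frac{c\,r(x)^4}{\|x-z\|^2}+2\langle e,x-z\rangle+K\|e\|\big(r(x)+\|e\|\big).$$

*Proof.* Replacing $A_i$ by $A_i(\cdot+z)-A_iz$ and $B_i$ by $B_i(\cdot+z)+A_iz$ conjugates $T_i$ by a translation. So we may assume $z=0$, $A_i0=0$ and $0\in B_i0$.

Use the notation of Lemma 2.4 for $A_2,B_2$ and $\sigma=\sigma_2<2$. Thus $U=I-tR$. Put
$$D=t+\sigma-2,\qquad \delta(x)=Tx-x,\qquad r=\|R\|+\|v\|+\|\delta\| .$$
The function $r$ is Lipschitz and vanishes at $0$, and $T_1$ is nonexpansive by (5). This gives (i).

Maps written without an argument are evaluated at $x$. From now on $\Delta\psi=\psi(Tx)-\psi(x)$, so that $\delta=\Delta p+\Delta R$. We write $q,s$ for the numbers (2) at the pair $(0,x)$, and $q',s'$ for those at $(x,Tx)$. Define
$$L=\|Ux\|^2-(1-\sigma_1)\|Tx-Ux\|^2-\|x\|^2 .$$
By (5) and (3),
$$\|Tx\|^2-\|x\|^2\le L=-2t(q+s)+tD\|R\|^2-t\sigma\|v\|^2-(1-\sigma_1)\|\delta+tR\|^2.\tag{7}$$

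We shall take $V=\|\cdot\|^2+E$, where $E(0)=0$ and
$$|E(x)-E(x')|\le K\|x-x'\|\big(r(x)+r(x')\big),\tag{8}$$
$$V(x)\ge c\|x\|^2,\tag{9}$$
$$L+\Delta E\le-c\,r^4/\|x\|^2.\tag{10}$$

These properties imply the lemma. Indeed, (8) and (9) give (ii). For (iii), let $x^+=T_1(Ux+e)$. Then $\|x^+-Tx\|\le\|e\|$, and (5) yields
$$\begin{aligned}\|x^+\|^2&\le\|Ux+e\|^2-(1-\sigma_1)\|x^+-Ux-e\|^2\\&\le\|x\|^2+L+2\langle e,x\rangle+K\|e\|(r+\|e\|).\end{aligned}$$
Since $r$ is Lipschitz, $r(Tx)+r(x^+)\le K(r+\|e\|)$. Hence $E(x^+)\le E(Tx)+K\|e\|(r+\|e\|)$ by (8). Adding the two estimates and using (10) proves (iii).

One more estimate is common to the cases below. We have $q+s+\|v\|^2\le K\|x\|^2$ and $\|p\|\le K\|x\|$. If $\kappa\neq0$, then (4) gives $\|R\|^2\le K\|x\|(q+s+\|v\|^2)^{1/2}$. Therefore
$$r^4\le K\|x\|^2\big(q+s+\|v\|^2+\|\delta\|^2\big)\qquad(\kappa\ne0),\tag{11}$$
and the same holds with $\delta+tR$ in place of $\delta$.

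*Case 1: $D\le0$.* Take $E=0$. If $D<0$, then (7) gives $L\le-cr^2$, which implies (10). If $D=0$, then $\kappa\ne0$ because $t\sigma<1$, and (10) follows from (7) and (11).

In the remaining cases $D>0$, so (R2), (P) and $t\le1$ hold. Put $d=1-t$. The identity
$$1-t\sigma=d^2-tD=\kappa^2-\sigma D=d\kappa-D\tag{12}$$
and $t\sigma<1$ show that $d>0$. Also $\kappa=D+d>0$. The last inequality of (R2) says that $1-\sigma_1\ge D/t$. Hence (7) gives
$$L\le-2t(q+s)-t\sigma\|v\|^2-\tfrac Dt\|\delta\|^2-2D\langle R,\delta\rangle.\tag{13}$$

*Case 2: $D>0$ and $B_2=\partial\varphi$.* Normalize $\varphi(0)=0$ and put $\beta=D/\kappa$. By (12), $\beta<d$ and $\sigma\beta^2<D$. Choose $\nu$ with $\sigma^2\beta^2/D<\nu<\sigma$, and set
$$E=-2\beta\varphi(p)+D\|R\|^2-\nu\|v\|^2+\tfrac d{t^2}\|\delta\|^2 .$$
The vector $\sigma v-\kappa R$ belongs to $\partial\varphi(p)$ and has norm at most $Kr$. Together with the Lipschitz continuity of $p,R,v,\delta$, this proves (8). The subgradient inequality also gives
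$$\Delta\big(-2\beta\varphi(p)+D\|R\|^2\big)\le-2\beta\sigma\langle v,\Delta p\rangle+2D\langle R,\delta\rangle+D\|\Delta R\|^2.\tag{14}$$
Since $T_1$ is nonexpansive,
$$\|\delta(Tx)\|\le\|\Delta U\|=\|\delta-t\Delta R\|.\tag{15}$$
Apply (3) to the right side, and use $ds'\ge\beta s'=\langle\beta\sigma\Delta v-D\Delta R,\Delta p\rangle$. This gives
$$\tfrac d{t^2}\Delta(\|\delta\|^2)\le-\tfrac{2d}tq'-\tfrac2t\langle\beta\sigma\Delta v-D\Delta R,\Delta p\rangle+\tfrac{dD}t\|\Delta R\|^2-\tfrac{d\sigma}t\|\Delta v\|^2.\tag{16}$$

Add (13), (14) and (16). The terms with the factor $D$ sum to
$$\tfrac Dt\big(-\|\delta\|^2+\|\Delta R\|^2+2\langle\Delta R,\Delta p\rangle\big)=-\tfrac Dt\|\Delta p\|^2 .$$
With $\hat v=v+\Delta v/t$ we have $t\|v\|^2+\frac dt\|\Delta v\|^2+\Delta(\|v\|^2)=t\|\hat v\|^2$. Consequently,
$$\begin{aligned}L+\Delta E\le{}&-2t(q+s)-\tfrac{2d}tq'-(\sigma-\nu)\big(t\|v\|^2+\tfrac dt\|\Delta v\|^2\big)\\&-\big[\nu t\|\hat v\|^2+2\beta\sigma\langle\hat v,\Delta p\rangle+\tfrac Dt\|\Delta p\|^2\big].\end{aligned}$$
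The bracket is at least $\frac1t(D-\sigma^2\beta^2/\nu)\|\Delta p\|^2$, and this coefficient is positive. By (2), $\|\delta\|^2=2q'/\sigma+\|\Delta p+\Delta v\|^2$. Thus
$$L+\Delta E\le-c\big(q+s+\|v\|^2+\|\delta\|^2\big),\tag{17}$$
and (11) gives (10).

For (9), note that $\varphi(p)\le s$ by the subgradient inequality, and that
$$\|x+\delta/t\|^2=\|x\|^2+\tfrac1t\big(\|Tx\|^2-\|x\|^2\big)+\tfrac d{t^2}\|\delta\|^2 .$$
Inserting (7) and using $\beta<1$, we obtain
$$V(x)\ge\|x+\delta/t\|^2+\tfrac{1-\sigma_1}t\|\delta+tR\|^2+2q+(\sigma-\nu)\|v\|^2 .$$
Now $p=(x+\delta/t)-(\delta+tR)/t$ and $\|x\|^2=2q/\sigma+\|p+v\|^2$. This proves (9).

*Case 3: $D>0$ and $A_2=\nabla h$.* Normalize $h(0)=0$, so that $h\ge0$, and put $\lambda=tD/d^2$. By (12),
$$0<\lambda<1,\qquad t\sigma-\lambda=(1-\lambda)(1-d^2)>0 .$$
Set
$$E=\tfrac{2D}\sigma h-\tfrac{\lambda t}2\|v\|^2+\tfrac{\lambda d}{2t}\|\delta\|^2 .$$
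Since $h$ is convex and $\nabla h=\sigma(R-v)$, property (8) holds.

Write $P=\Delta p$ and $N=\Delta p+\Delta v$. Then $\Delta(\nabla h)=\sigma(\delta-N)$ and $\delta-t\Delta R=d\delta+tP$. Lemma 2.3 with $\ell=2\sigma$ gives
$$\tfrac2\sigma\Delta h\le2\langle R-v,\delta\rangle+2\langle\delta-N,\delta\rangle-\tfrac12\|\delta-N\|^2 .$$
Combining this with (13) and (15), we get
$$L+\Delta E\le-2t(q+s)-(t\sigma-\lambda)\|v\|^2+\lambda\Phi,$$
where
$$\begin{aligned}\Phi={}&-\|v\|^2-t\langle v,N-P\rangle-\tfrac t2\|N-P\|^2+\tfrac d{2t}\big(\|d\delta+tP\|^2-\|\delta\|^2\big)\\&+\tfrac{d^2}t\Big(-\tfrac1t\|\delta\|^2-2\langle v,\delta\rangle+2\langle\delta-N,\delta\rangle-\tfrac12\|\delta-N\|^2\Big).\end{aligned}$$
Put
$$X=v+\tfrac t2(N-P)+\tfrac{d^2}t\delta,\qquad Y=tP-(1+d)N,\qquad Z=\delta+N .$$
Expanding and using $t+d=1$ gives the two identities
$$\Phi=-\|X\|^2-\tfrac14\|Y\|^2-\tfrac{d^3}{2t}\|Z\|^2-\tfrac d2\big(\|\delta\|^2-\|N\|^2\big),$$
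$$\tfrac dt\delta=X-v+\tfrac12Y+dZ .$$
Here $\|\delta\|^2-\|N\|^2=2q'/\sigma\ge0$. So (17) holds again, and (10) follows.

For (9), put $n=p+v$ and $u=x-A_2x=\sigma n-\kappa x$. The inequalities $q\ge0$ and $s=\langle u-p,p\rangle\ge0$ say that $\|n\|\le\|x\|$ and $\|p-u/2\|\le\|u\|/2$. Since $1<\sigma<2$,
$$\|v\|\le\|n-u/2\|+\|u\|/2\le\tfrac12\|x\|+\big(\sigma-\tfrac12\big)\|x\|=\sigma\|x\| .$$
Hence $V(x)\ge(1-\lambda t\sigma^2/2)\|x\|^2$. The coefficient is positive because $\lambda<1$, $t\sigma<1$ and $\sigma<2$. □

*Proof of Theorems 3.1 and 3.2.* Examples 3.1 and 3.2 give necessity in Theorem 3.1. Examples 3.1 and 3.3 give necessity in Theorem 3.2.

For sufficiency we use a subsequence argument in the spirit of Maingé [10]. Make the reduction of Lemma 3.1 and apply Lemma 3.2 with $z=x^*$. Put $u_k=x^k-x^*$, $V_k=V(x^k)$ and $r_k=r(x^k)$. The maps $T_1$ and $I-(2-\sigma_2)(I-T_2)$ are nonexpansive. By Lemma 2.1 and Lemma 3.2(i),
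$$x^{k_j}\rightharpoonup z\ \text{ and }\ r_{k_j}\to0\quad\Longrightarrow\quad z\in\Gamma.\tag{18}$$

We have $x^{k+1}=T_1(Ux^k+e_k)$, where
$$e_k=\alpha^k\big(-Mx^k+tF(x^k-T_2x^k)\big),\qquad \|e_k\|\le K\alpha^k(1+\|u_k\|).$$
Lemma 3.2(iii) and the strong monotonicity of $M$ yield
$$\begin{aligned}V_{k+1}\le V_k-\frac{c\,r_k^4}{\|u_k\|^2}+\alpha^k\Big[&-2\eta\|u_k\|^2-2\langle Mx^*,u_k\rangle\\&+K(1+\|u_k\|)r_k+K\alpha^k(1+\|u_k\|)^2\Big].\end{aligned}\tag{19}$$

Fix $\varepsilon\in(0,1)$. We claim that, for all large $k$,
$$\|u_k\|\ge\varepsilon\quad\Longrightarrow\quad V_{k+1}\le V_k-\eta\alpha^k\|u_k\|^2.\tag{20}$$
Suppose that this fails along a subsequence. Dividing (19) by $\|u_k\|^2$, we obtain along it
$$c\Big(\frac{r_k}{\|u_k\|}\Big)^4+\eta\alpha^k<\alpha^k\Big[-\frac{2\langle Mx^*,u_k\rangle}{\|u_k\|^2}+K_\varepsilon\Big(\frac{r_k}{\|u_k\|}+\alpha^k\Big)\Big].$$
In particular $\alpha^k>0$. The bracket is bounded, so $r_k/\|u_k\|\to0$. Dividing by $\alpha^k$ then gives
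$$\liminf\frac{-2\langle Mx^*,u_k\rangle}{\|u_k\|^2}\ge\eta .$$
By the Cauchy–Schwarz inequality the subsequence is bounded, and hence $r_k\to0$ along it. By (18) it has a weak cluster point $z\in\Gamma$. This point satisfies $-2\langle Mx^*,z-x^*\rangle\ge\eta\varepsilon^2$, contrary to (6). The claim follows.

Since $V_k\ge0$ and $\sum\alpha^k=\infty$, (20) implies that $\|u_k\|<\varepsilon$ infinitely often. Lemma 3.2 gives $V_k\le K_1\|u_k\|^2$, with $K_1$ independent of $\varepsilon$. For large $k$ there are now two possibilities:

- if $\|u_k\|<\varepsilon$, then (19) gives $V_{k+1}\le(K_1+1)\varepsilon^2$;
- if $\|u_k\|\ge\varepsilon$, then (20) gives $V_{k+1}\le V_k$.

By induction, $V_k\le(K_1+1)\varepsilon^2$ for all large $k$. As $\varepsilon$ is arbitrary and $V_k\ge c\|u_k\|^2$, we conclude that $x^k\to x^*$. □

**Remark 3.1.** Let $t+\sigma_2>2$, and take the data of Example 3.3 with $A_1,B_1$ replaced by $0$. Then (P) holds and $0\in\Gamma$, but
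$$\|T(1)\|=|w|=1+\tfrac t2(t+\sigma_2-2)\theta^2+O(\theta^4)>1 .$$
So at every point of (R2) outside (R1), the map $T$ can fail to be quasi-nonexpansive.

**Remark 3.2.** The assumption $t\le1$ cannot be deleted from Theorem 3.2. The triple $(t,\sigma_1,\sigma_2)=(1.9,\frac12,\frac12)$ satisfies (R2). In Example 3.3, take $\theta=2\pi/3$ and replace $A_1$ by $0$. Then $T(1)=1-9t/8<-1$, and the iterates are unbounded. For $t>1$, our results show only that the region under (P) contains (R1) and is strictly smaller than (R2).

The same regions govern the methods of [4, 11], which have no viscosity term.

**Algorithm 3.2.** *Starting from $x^0\in H_1$, compute $x^{k+1}=Tx^k$ for $k\ge0$.*

**Corollary 3.1.** *Algorithm 3.2 converges weakly to a solution for every solvable problem (1) and every $x^0$ if and only if* (R1) *holds. For $t\le1$, it does so for every solvable problem with property* (P) *if and only if* (R2) *holds.*

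*Proof.* In Examples 3.1–3.3 the orbit of $1$ under $T$ is unbounded or alternates between $1$ and $-1$. This proves necessity.

For sufficiency, make the reduction of Lemma 3.1, fix $z\in\Gamma$, and use Lemma 3.2 with $e=0$. The sequence $V(x^k)$ is nonincreasing, so $\{x^k\}$ is bounded and $r(x^k)\to0$. By Lemma 3.2(ii), $\|x^k-z\|$ converges. As in (18), all weak sequential cluster points lie in $\Gamma$. Lemma 2.2 finishes the proof. □
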